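# Finite-Memory Uncoupled Learning Can Maximize a Smooth Welfare Function Only If It Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pradelski and Young showed that a simple payoff-based rule selects pure Nash equilibria that maximize a sum of transformed payoffs. We ask whether another rule could maximize another kind of welfare function. We allow every uncoupled rule whose state space is finite and independent of the payoffs and the noise level. We require only that, in almost all games with a pure equilibrium, the best equilibria be played with a long-run frequency that exceeds one-half by a fixed margin. A continuously differentiable welfare function with positive partial derivatives can be learned in this sense if and only if it is ordinally additive, in which case the Pradelski–Young rule already learns it. Under a boundary condition, the same holds for smooth trade-offs between welfare and stability in games without pure equilibria. A learnable welfare function that is merely continuous and strictly increasing must be ordinally additive near every point of a dense open set. It need not be so everywhere: in interdependent games, a completely uncoupled rule can select the maximin or the Gini-optimal equilibrium.

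JEL: C72, C73, D63

## 1. Welfare criteria for decentralized learning

The designer of a distributed system often cares about more than total output. A network operator may want high average throughput with little variation across users. A traffic authority may accept a longer average trip in exchange for a more even distribution of delays. If each agent knows only her own payoffs, which of these objectives can the agents learn to meet?

Pradelski and Young (2012) gave a striking partial answer. In interdependent games, their version of trial and error learning spends most of its time at a pure equilibrium that maximizes the sum of payoffs. If there is no pure equilibrium, it maximizes this sum less a penalty for the largest gain from a unilateral deviation. By changing the players' acceptance functions one can replace each payoff by an increasing function of it, but the criterion remains a sum.

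The sum looks like an accident of the design: independent acceptance probabilities multiply, so their exponents add. One might expect that agents with more moods, more benchmarks, or some means of communication could optimize almost anything.

We show that, among smooth criteria, they can optimize nothing more as long as their memory is finite. This remains true if each agent knows her whole payoff function, observes all actions, and can read the internal states of the others. Every smooth welfare function that such agents can learn is an increasing transformation of a sum, and so is already learned by the four-mood rule of Pradelski and Young. Subject to a boundary condition, the form of their welfare/stability trade-off is forced in the same way.

Without smoothness there is more room, since an additive formula can give way to a different one at a kink. But a continuous, strictly increasing criterion that can be learned must still be locally additive outside a closed nowhere dense set.

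## 2. The learning model

Fix $n\ge2$ players and a finite joint action space $A=\prod_i A_i$, where $|A_i|\ge2$. A game is a list $u=(u_1,\dots,u_n)$ of payoff functions, and $u(a)$ is the payoff vector at $a$. The largest gain from a unilateral deviation at $a$ is
$$S(a)=\max_i\max_{c_i\in A_i}\,[u_i(c_i,a_{-i})-u_i(a)].$$

**Finite uncoupled rule.** Each player has a finite set of states $Z_i$, and $Z=\prod_iZ_i$. Player $i$ starts in state $z_i$ with probability $\nu_i(z_i)$. In state $z_i$ she plays $a_i$ with probability $\alpha_i(a_i\mid z_i)$. After seeing the joint state $z$ and the joint action $a$, she moves to $z_i'$ with probability $\beta_i(z_i'\mid z,a)$. The players randomize independently. Player $i$'s probabilities may depend in any way on $u_i$ and on a noise level $\varepsilon\in(0,1)$, but not on $u_{-i}$. The set $Z_i$ depends on neither the payoffs nor $\varepsilon$.

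We assume no continuity, measurability or irreducibility, and transitions need not have well-defined resistances. Let $\mu^\varepsilon_u(a)$ be the limit of the expected fraction of the first $t$ periods in which $a$ is played. This limit exists because the process is a finite Markov chain.

A rule is *completely uncoupled* if each player uses only her own actions and realized payoffs. Our model includes every such rule that keeps a label from a finite set and a fixed number of past payoffs. Indeed, a stored payoff equals $u_i(c)$ for some $c\in A$, so it can be represented by $c$.

**Interdependence.** A game is interdependent if, at every $a$, every nonempty proper set of players can change the payoff of some outsider by changing its own actions. Almost all games have this property.

The rule of Pradelski and Young keeps a mood, a benchmark action and a benchmark payoff. It accepts the result of a random search with probability $\varepsilon^{F_i(u_i)}$, and an experiment that gains $\Delta>0$ with probability $\varepsilon^{G(\Delta)}$. We use the following case of their theorem 2, numbered as in the discussion paper.

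**Theorem (Pradelski and Young).** *Let the game be interdependent, and let $F_i$ and $G$ be strictly decreasing with $0<F_i<1/(2n)$ and $0<G<1/2$. As $\varepsilon\to0$, play concentrates on the pure equilibria that maximize $-\sum_iF_i(u_i(a))$. If there is no pure equilibrium, it concentrates on the profiles that maximize $-\sum_iF_i(u_i(a))+G(S(a))$.*

## 3. Discussion

Work on welfare-based selection has mainly proceeded by exhibiting rules. Building on Young (2009), Marden, Young and Pao (2014) maximize the sum of payoffs over all profiles. Taupin, Leturc and Le Martret (2025) adapt trial and error learning to random games. Kiremitci, Donmez and Sayin (2026) use one-bit signals to select equilibria of stochastic games, with a weighted sum of transformed payoffs as the objective. Yang and Wu (2025) and Wang and Wu (2026) obtain a non-additive criterion: their hypothesis-testing dynamics select approximate equilibria that maximize the smallest transformed payoff. Thus these criteria are either sums or have kinks. Our results explain why this must be so for exact selection with finite memory.

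The impossibility theorems that we know of concern other matters. Hart and Mas-Colell (2003, 2006) and Babichenko (2012) ask whether equilibrium can be reached. Hart and Mansour (2010) ask how long it takes, and Shah and Marden (2026) ask whether welfare maximization survives a deviant player. Bergin and Lipman (1996) show that suitably chosen mutation rates can select any invariant distribution of the unperturbed process. Their rates can be fitted to the whole game, whereas here each player's rates depend only on her own payoffs.

Our proof starts from the tree formula that underlies stochastic stability (Young, 1993). We use it to show that a rule can make only finitely many comparisons between a number known to one player and a number known to the rest. Basit et al. (2021) showed by counting incidences that relations built from boundedly many such comparisons are very special. We use a Baire category argument instead, which also applies to criteria that have no derivatives.

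## 4. Statement of the main result

**Welfare function.** Let $I$ be an open interval. A welfare function is a map $W:I^n\to\mathbb R$. In a game with a pure equilibrium, its *target* is the set of pure equilibria that maximize $W(u(a))$. We call $W$ *smooth* if it is continuously differentiable with strictly positive partial derivatives. It is *additive* on a box if it orders the points $v$ of that box in the same way as $\sum_if_i(v_i)$, for some continuous strictly increasing functions $f_i$.

**Trade-off.** A trade-off is a map $V:\mathbb R^n\times[0,\infty)\to\mathbb R$, and here we put $I=\mathbb R$. In a game with no pure equilibrium, its *target* is the set of profiles that maximize $V(u(a),S(a))$. We call $V$ *smooth* if it is continuously differentiable with $\partial V/\partial v_i>0$ and $\partial V/\partial s<0$. We shall assume that a profile is poor whenever it is both very bad for someone and very unstable. That is, for every $M$ and every position of the entry $-t$,
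$$V\big((M,\dots,M,-t,M,\dots,M),\,t\big)\to\inf V\quad\text{as }t\to\infty. \tag{1}$$
This is automatic if $V$ depends on payoffs only through their sum.

**Learnability.** A criterion is *learnable* if, for every compact interval $C\subset I$, there are a finite uncoupled rule and a number $\eta>0$ such that
$$\liminf_{\varepsilon\to0}\mu_u^\varepsilon(\text{target})\ge\tfrac12+\eta \tag{2}$$
for Lebesgue-almost every game with payoffs in $C$ in which the target is defined. A rule *selects* the target in $u$ if this frequency tends to one.

**Theorem 1.** *Fix any joint action space with at least two players and at least two actions for each.*

*i) A smooth welfare function is learnable if and only if it is additive on $I^n$.*

*ii) A smooth trade-off satisfying (1) is learnable if and only if it orders the pairs $(v,s)$ with $s>0$ in the same way as*
$$\sum_if_i(v_i)-g(s), \tag{3}$$
*for some continuous strictly increasing functions $f_i$ and $g$.*

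*In either case, if the criterion is learnable and $C$ is compact, then the Pradelski–Young rule with suitable acceptance functions selects the target in every interdependent game with payoffs in $C$ in which the target is defined.*

Thus a smooth criterion that can be met 51 percent of the time by some finite uncoupled rule can be met almost all of the time by this particular completely uncoupled rule.

The proof also provides a convenient test. On any open box where a learnable $W$ is smooth, its marginal rates of substitution have the form
$$\frac{\partial W/\partial v_i}{\partial W/\partial v_j}=\frac{f_i'(v_i)}{f_j'(v_j)}. \tag{4}$$

## 5. Examples

**Example 1.** Two players have positive payoffs. The designer compromises between the utilitarian and Nash criteria by taking
$$W(v)=(1-\theta)\,\frac{v_1+v_2}{2}+\theta\sqrt{v_1v_2},\qquad 0\le\theta\le1.$$
Both extremes are additive. So is the case $\theta=1/2$, where $W=(\sqrt{v_1}+\sqrt{v_2})^2/4$.

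No other weight is learnable. Put $c=\theta/(1-\theta)>0$ and $t=\sqrt{v_2/v_1}$. The marginal rate of substitution is $t(1+ct)/(t+c)$. A positive continuous function of $v_2/v_1$ that has the form (4) must be a multiple of a power. Since $(1+ct)/(t+c)$ tends to $1/c$ at zero and to $c$ at infinity, this forces $c=1$.

**Example 2.** Let $n\ge3$ and $I=\mathbb R$. Let $W=\bar v-\lambda\sigma$, where $\bar v$ and $\sigma$ are the mean and standard deviation of the payoffs and $0<\lambda<1/\sqrt{n-1}$. On the box $v_1<0<v_2$ this function is smooth, and
$$\frac{\partial W/\partial v_1}{\partial W/\partial v_2}=\frac{\sigma-\lambda(v_1-\bar v)}{\sigma-\lambda(v_2-\bar v)}.$$
The ratio exceeds one and tends to one as $v_3\to\infty$. It therefore depends on $v_3$, so $W$ is not learnable, however small $\lambda$ is. We shall see in section 7 that it becomes learnable if dispersion is measured by Gini's mean difference.

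**Example 3.** Let a smooth trade-off depend only on total payoff $w$ and on $s$. If it is learnable, then $\sum_if_i(v_i)$ in (3) depends only on $\sum_i v_i$, so the $f_i$ are affine with a common slope. Hence the learnable trade-offs of this kind are exactly those ordinally equivalent to $w-g(s)$. The price of instability may vary with the amount of instability, but it cannot vary with the level of welfare.

## 6. Proof of theorem 1

We begin with the form of the long-run frequencies.

**Lemma 1.** *Given a finite uncoupled rule, there are profiles $a^1,\dots,a^m$, not necessarily distinct, and numbers $\omega^\varepsilon_{ik}(u_i)\ge0$ such that, for all $u$, $\varepsilon$ and $a$,*
$$\mu_u^\varepsilon(a)=\frac{\sum_{k:\,a^k=a}\prod_i\omega^\varepsilon_{ik}(u_i)}{\sum_{k}\prod_i\omega^\varepsilon_{ik}(u_i)},$$
*and the denominator is positive.*

**Proof.** The initial distribution is $\nu(z)=\prod_i\nu_i(z_i)$, and the transition matrix is
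$$P(z,z')=\sum_a\prod_i\alpha_i(a_i\mid z_i)\,\beta_i(z_i'\mid z,a).$$
For $\delta>0$, consider the chain with transitions $[P(z,z')+\delta\nu(z')]/(1+\delta)$. It has a single recurrence class. Its stationary distribution is $\sum_{t\ge0}\delta(1+\delta)^{-t-1}\nu P^t$, which tends as $\delta\to0$ to the long-run average distribution of the original chain.

By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), the stationary probability of $z$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the transition probabilities on the edges. Multiply by $\prod_i\alpha_i(a_i\mid z_i)$, cancel the common power of $1+\delta$, and expand. We obtain a fixed finite list of monomials, each labeled by a profile $a$. Each is a power of $\delta$ times one nonnegative factor for each player.

As $\delta\to0$, only the nonzero monomials of least degree in $\delta$ survive. Which ones these are depends only on which of each player's probabilities vanish. Make one copy of the surviving list for each of the finitely many combinations of zero patterns. In that copy, multiply player $i$'s factor by the indicator that she has the pattern in question. This gives the formula. $\square$

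We treat the two parts of the theorem together. Let $U$ be a learnable criterion: either a welfare function, or a smooth trade-off satisfying (1) with its last coordinate written as $-s<0$. Let $B$ be an open box on which $U$ is continuous and strictly increasing in each coordinate. Derivatives will not be used until lemma 5.

Fix a player $j$ and an open box $B_0$ with compact closure in $B$. Write points as $(p,q)$, where $p$ is $j$'s payoff and $q$ lists the other coordinates. To compare two points $(p,q)$ and $(p',q')$ of $B_0$, put
$$x=(p,p'),\qquad y=(q,q'),\qquad H(x,y)=U(p',q')-U(p,q).$$
Let $X$ and $Y$ be the open boxes over which $x$ and $y$ range. The *curve of $y$* is the set $\{x\in X:H(x,y)=0\}$. The next lemma provides games in which $j$ knows $x$, the others together know $y$, and the rule must find the sign of $H$.

**Lemma 2.** *There are distinct profiles $a,b$, an open set $\mathcal U$ of payoff functions for $j$, an open set $\mathcal V$ of payoff functions for the others, and continuous surjections $x:\mathcal U\to X$ and $y:\mathcal V\to Y$, with the following properties. All payoffs lie in one compact subinterval of $I$. In every game in $\mathcal U\times\mathcal V$ the target is defined, and it is $\{b\}$ if $H>0$ and $\{a\}$ if $H<0$.*

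**Proof.** Number each player's actions $1,2,\dots$, and let $a=(1,\dots,1)$ and $b=(2,\dots,2)$. In both cases $x=(u_j(a),u_j(b))$.

*Case 1: $U$ is a welfare function.* Let player 2 be the partner of player 1, and let player 1 be the partner of everyone else. When $i$ and her partner both play 1 or both play 2, let $i$'s payoff be anywhere in the $i$th side of $B_0$. At other profiles where she plays 1 or 2, let it lie in a lower open interval. When she plays any other action, let it lie in a still lower one. The pure equilibria are exactly $a$ and $b$. Take $y=(u_{-j}(a),u_{-j}(b))$.

*Case 2: $U$ is a trade-off.* Choose a player $k\ne j$. At a profile $c$, say that $k$ is *out of line* if $c_k\ge3$, and that $i\neq k$ is out of line if $c_i\ne\min\{c_k,2\}$. Let $M$ exceed twice the absolute value of every coordinate in the closure of $B_0$, and let $L>M$. Require a player's payoff to lie in $(-L-1,-L)$ when she is out of line, and in $(-M,M)$ otherwise. Put
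$$s=u_k(2,a_{-k})-u_k(a),\qquad s'=u_k(1,b_{-k})-u_k(b),$$
and require $(u(a),-s)$ and $(u(b),-s')$ to lie in $B_0$. Each of these requirements is a conjunction of open conditions on individual players' payoffs. Let $y$ consist of the coordinates of these two points other than $j$'s. The choice of $M$ makes both maps surjective.

We have $S(a)=s>0$ and $S(b)=s'>0$. At every other profile someone is out of line. She receives less than $-L$ and can gain more than $L-M$. Hence there is no pure equilibrium. By (1), if $L$ is large, every other profile has a lower value of $V$ than both $a$ and $b$. $\square$

The next lemma is the key step. It shows that, on a large set, all of the curves are covered by level sets of a fixed finite family of functions.

**Lemma 3.** *There is an integer $D$ with the following property. Every nonempty open $X_0\subseteq X$ contains a nonempty open set $X_1$, with a dense $G_\delta$ subset $R$ and at most $D$ continuous functions $\phi_k:R\to[0,1]$, such that*

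*i) no $\phi_k$ is constant on a nonempty relatively open subset of $R$;*

*ii) for each $y\in Y$ there are numbers $\psi_k(y)$ such that every $x\in R$ on the curve of $y$ satisfies $\phi_k(x)=\psi_k(y)$ for some $k$.*

**Proof.** *Step 1: finitely many tests.* Take a rule satisfying (2) on the payoff range of lemma 2. Write the $k$th product in lemma 1 as $\sigma_k\tau_k$, where $\sigma_k$ is $j$'s factor and $\tau_k$ is the product of the others. Fix an integer $N>2m/\eta$. A *test* is one of the inequalities
$$\sigma_k\tau_k\ge(e/N)\,\sigma_l\tau_l\qquad(1\le k,l\le m,\ \ 1\le e\le N),$$
or the negation of one. Let $D=2m^2N$ be the number of tests.

Suppose that two games pass the same tests at some $\varepsilon$. The tests with $e=N$ identify an index whose term is largest in both games. After we divide by that term, corresponding terms differ by at most $1/N$, and both denominators in lemma 1 are at least one. The two frequencies of $b$ therefore differ by at most $2m/N<\eta$.

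Draw sequences $u_j^1,u_j^2,\dots$ from $\mathcal U$ and $u_{-j}^1,u_{-j}^2,\dots$ from $\mathcal V$, independently and uniformly. With probability one, every game $(u_j^r,u_{-j}^t)$ satisfies (2), the points $x_r=x(u_j^r)$ are distinct and dense in $X$, and the points $y_t=y(u_{-j}^t)$ are dense in $Y$. Fix such sequences.

By a diagonal argument, there is a sequence $\varepsilon\to0$ along which the outcome of each test in each of these games is eventually constant. From now on let $k$ index the tests, and let $C_k(t)$ be the set of $r$ for which game $(r,t)$ eventually passes test $k$.

For fixed $k$, the sets $C_k(t)$ are totally ordered by inclusion. To see this, fix $\varepsilon$ and order the indices $r$ by the ratio of $j$'s factor on the left of the inequality to her factor on the right, taking the ratio to be infinite when its denominator vanishes. For every $t$ the inequality holds on an upper set of this ordering, so the sets are nested. A failure of nesting involves only four outcomes, so nesting persists in the limit.

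Define
$$h_k(x_r)=\sum_{t:\,r\in C_k(t)}2^{-t},\qquad \chi_k(t)=\inf\{h_k(x_r):r\in C_k(t)\},$$
where an empty infimum is 1. If $r'\notin C_k(t)$, then every set $C_k(t')$ that contains $r'$ contains all of $C_k(t)$. Hence $h_k(x_r)\ge h_k(x_{r'})+2^{-t}$ for every $r\in C_k(t)$.

Now suppose that $H(x_r,y_t)>0>H(x_{r'},y_t)$. By (2) and lemma 2, the frequencies of $b$ in these two games differ by at least $\eta$ for small $\varepsilon$. So some test is eventually passed by the first game and failed by the second. For all sample points $x,x'$ we have thus shown that
$$H(x,y_t)>0>H(x',y_t)\ \Longrightarrow\ h_k(x)\ge\chi_k(t)\ge h_k(x')+2^{-t}\ \text{ for some }k. \tag{5}$$

*Step 2: making $h=(h_1,\dots,h_D)$ continuous.* We use a construction of the kind familiar from the theorem of Blumberg (1922). For $\ell=0,1,\dots$ we choose a family of disjoint open sets with dense union in $X$, each family refining the preceding one. To each set $O$ at level $\ell$ we attach a closed dyadic cube $K_O\subseteq[0,1]^D$ of side $2^{-\ell}$, contained in the cube of its parent. We require the sample points in $O$ with $h(x_r)\in K_O$ to be dense in $O$.

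Start with $X$ and the unit cube. If a dense subset of an open set is covered by finitely many parts, then one part is dense in some smaller open set. Hence a maximal disjoint family of admissible subsets of $O$ has dense union in $O$, and the construction continues.

The points that belong to a set at every level form a dense $G_\delta$ set $R_0$. For $x\in R_0$, let $\phi(x)$ be the common point of the corresponding cubes. Then $\phi$ is continuous on $R_0$, and $(x,\phi(x))$ is a limit of points $(x_r,h(x_r))$. The hypothesis of (5) is an open condition and its conclusion is a closed one. Therefore (5) holds for $x,x'\in R_0$ with $\phi$ in place of $h$.

*Step 3: passing to the curves.* By shrinking $X_0$ at most $D$ times, we obtain an open set $X_1$ such that, on $R=R_0\cap X_1$, each $\phi_k$ either is constant or satisfies (i). A constant function cannot satisfy the conclusion of (5), so we discard those.

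Given $y$, choose a sequence $y_t\to y$ along which each $\chi_k(t)$ converges, and call the limit $\psi_k(y)$. Let $x\in R$ lie on the curve of $y$. By strict monotonicity there are points $x^+,x^-\in R$, arbitrarily near $x$, with $H(x^+,y)>0>H(x^-,y)$. These inequalities hold for $y_t$ far along the sequence. By (5), some remaining $k$ satisfies $\phi_k(x^+)\ge\psi_k(y)\ge\phi_k(x^-)$. Letting $x^\pm\to x$ along a subsequence with a fixed $k$ proves (ii). $\square$

Given $p$ and $y$, at most one $p'$ puts $(p,p')$ on the curve of $y$. Denote it by $\gamma(p,y)$, and let $\xi(p,y)=(p,\gamma(p,y))$. By continuity and strict monotonicity of $U$, the function $\gamma$ has an open domain, is continuous, and is strictly increasing in $q$. Moreover $\xi$ is an open map. Indeed, by the intermediate value theorem, any point near $\xi(p,y)$ can be put on the curve by adding a small constant to all coordinates of $q$.

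**Patches and colors.** Given $X_1$, $R$ and the $\phi_k$ from lemma 3, a *patch* is a nonempty open product $P\times Y'$, with $P$ an interval, that $\xi$ maps into $X_1$. A point $y\in Y'$ is *$k$-good* if the set $P_y=\{p\in P:\xi(p,y)\in R\}$ is dense in $P$ and $\phi_k(\xi(p,y))$ is constant on it. The patch has *color $k$* if the $k$-good points are dense in $Y'$. A subpatch inherits the color.

**Lemma 4.** *Every patch contains a colored patch. In a colored patch $P\times Y'$, two curves that meet over some $p\in P$ coincide over all of $P$.*

**Proof.** Since $\xi$ is continuous and open, $\xi^{-1}(R)$ is a dense $G_\delta$ subset of the patch. By the Kuratowski–Ulam theorem (Oxtoby, 1980, chapter 15), its section $P_y$ is dense in $P$ for a residual set of $y$. By lemma 3(ii), each such $P_y$ is covered by the finitely many relatively closed sets on which $\phi_k(\xi(p,y))=\psi_k(y)$. One of them contains $P_y\cap P'$ for some open interval $P'\subseteq P$ with rational endpoints. There are only countably many pairs $(k,P')$. By Baire's theorem, one pair serves for a set of $y$ that is dense in some open set. This proves the first statement.

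Now let the patch have color $k$. Write $\phi=\phi_k$, and let $c(y)$ be its constant value on the curve of a good point $y$. For $(p,y)$ in the patch,
$$y_\ell\text{ good},\quad y_\ell\to y,\quad \xi(p,y)\in R\quad\Longrightarrow\quad c(y_\ell)\to\phi(\xi(p,y)). \tag{6}$$
This follows by choosing $p_\ell\in P_{y_\ell}$ with $p_\ell\to p$ and using the continuity of $\phi$.

Suppose that $\gamma(\cdot,y)-\gamma(\cdot,\tilde y)$ vanishes somewhere on $P$, but not everywhere. After a small shift of $q$ it takes both signs. This is an open condition, so we may assume that $\tilde y$ is good. Let $O$ be the nonempty open set of all $y\in Y'$ for which the difference takes both signs.

Take any $y\in O$. Its curve meets that of $\tilde y$ over $P$. The meeting point is a limit of points $x_\ell\in R$ on the curve of $\tilde y$, at which $\phi(x_\ell)=c(\tilde y)$. Since $\xi$ is open, for large $\ell$ the point $x_\ell$ lies on the curve of some $y_\ell$, where $y_\ell\to y$. By (6) there is a good point $y'_\ell$ within $1/\ell$ of $y_\ell$ such that $|c(y'_\ell)-c(\tilde y)|<1/\ell$. Applying (6) to the sequence $y'_\ell$, we find that $\phi(\xi(p,y))=c(\tilde y)$ for every $p\in P_y$.

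Thus $\phi$ is constant on $R\cap\xi(P\times O)$. This contradicts lemma 3(i). $\square$

Suppose from now on that $U$ is smooth on $B$, and write $U_j$ for its $j$th partial derivative. The slope of the curve of $y$ at $x$ is
$$\rho(x,y)=U_j(p,q)/U_j(p',q').$$

**Lemma 5.** *The curves through any point $x\in X$ have at most $D$ different slopes there.*

**Proof.** Suppose that the curves of $y^0,\dots,y^D$ pass through $x$ with distinct slopes. Choose neighborhoods $X_0$ of $x$ and $Y_i$ of $y^i$ so that the sets $\rho(X_0\times Y_i)$ are disjoint. Since $\xi$ is open, we may shrink $X_0$ so that each of its points lies on a curve from every $Y_i$. Apply lemma 3 to $X_0$.

By lemma 4 we can successively choose colored patches $P_i\times Y_i'$, for $i=0,\dots,D$, such that $Y_i'\subseteq Y_i$ and the image of each under $\xi$ lies within the open image of its predecessor. In particular the intervals $P_i$ decrease. Two patches, say $i<l$, have the same color, so $P_l\times(Y_i'\cup Y_l')$ is a colored patch. A point in the image of patch $l$ lies on a curve from $Y_i'$ and on a curve from $Y_l'$. By lemma 4 these curves coincide over $P_l$. But their slopes at that point differ, a contradiction. $\square$

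**Lemma 6.** *There is a continuously differentiable function $T$, with $T'>0$, such that for each player $j$ the $j$th partial derivative of $T\circ U$ on $B$ depends only on $v_j$.*

**Proof.** Fix $j$, and let $Q$ be the range of $q$ in $B$. Any continuous path lies in some box with compact closure, and a continuous function with finitely many values on an interval is constant. Hence lemma 5 shows that $\rho(x,y)$ is constant along every path of points $y\in Q\times Q$ on which $H(x,y)=0$.

For fixed $p$, each level set of $U(p,\cdot)$ is path-connected. To see this, take two of its points, and choose $q^-,q^+\in Q$ strictly below and strictly above both. For each $q$ on the segment between the two points, the broken line from $q^-$ through $q$ to $q^+$ crosses the level set exactly once. The crossing point moves continuously with $q$.

Taking $p'=p$, holding $q'$ fixed, and moving $q$ within its level set, we conclude that
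$$U_j(p,q)=\lambda_p(U(p,q))$$
for some positive function $\lambda_p$ on the open interval $J_p=U(p,Q)$. Any compact subinterval of $J_p$ is traced homeomorphically by $U(p,\cdot)$ along an increasing segment in $Q$, so $\lambda_p$ is continuous. Moving $q$ and $q'$ along such segments shows that $\lambda_p/\lambda_{p'}$ is constant on $J_p\cap J_{p'}$.

The intervals $J_p$ cover the interval $U(B)$, and the functions $\log\lambda_p$ have the same increments wherever two of them are defined. There is therefore a continuous function $\Lambda$ on $U(B)$ such that each $\log\lambda_p-\Lambda$ is constant. Let $T_j$ be a primitive of $e^{-\Lambda}$. Then $T_j'(U)\,U_j=c_j(v_j)$ for some positive continuous function $c_j$.

It remains to show that one transformation serves for all players. The function $T_1\circ U$ is the sum of a function of $v_1$ and a function of the other coordinates. For a player $j\ne1$, its $j$th partial derivative is
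$$c_j(v_j)\,T_1'(U)/T_j'(U),$$
which must therefore be independent of $v_1$. Varying $v_1$ moves $U$ over an open interval. Hence $T_1'/T_j'$ is locally constant, and so constant. Take $T=T_1$. $\square$

We can now finish the proof of theorem 1. Lemma 6 gives (4) on any box where $W$ is smooth. Applying it with $B=I^n$, or with $B=\mathbb R^n\times(-\infty,0)$, and integrating gives necessity in parts (i) and (ii).

For sufficiency, fix $C$. Each $f_i$ is bounded on $C$. In part (ii), $g$ is also bounded on every bounded subset of $(0,\infty)$. Indeed, fix $v$ and choose $v'$ and $s'>0$ with $V(v',s')>V(v,0)$. Then $V(v',s')>V(v,s)$ for all $s>0$, which by (3) bounds the increasing function $g$ from below. In part (i), put $g(s)=s$.

For small $\kappa>0$, the functions
$$F_i=\frac1{4n}-\kappa f_i,\qquad G=\frac14-\kappa g$$
satisfy the hypotheses of the Pradelski–Young theorem on the relevant ranges. Their rule then selects the target in every interdependent game with payoffs in $C$ for which it is defined, and hence in almost every such game. $\square$

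## 7. Welfare functions with kinks

Lemmas 1 to 4 did not use derivatives, so they also restrict criteria that are not smooth. Here, however, the Pradelski–Young criteria are no longer the only possibilities.

**Theorem 2.** *Fix $A$ as in theorem 1.*

*i) Let $W$ be continuous, strictly increasing in each coordinate, and learnable. Then every open box in $I^n$ contains an open box on which $W$ is additive.*

*ii) Suppose that, for finitely many real functions $f_{ik}$ and $g_{il}$,*
$$W(v)=\max_k\sum_if_{ik}(v_i)-\max_l\sum_ig_{il}(v_i). \tag{7}$$
*Then there is a finite, completely uncoupled rule, depending on $A$ and $W$, that selects the target from every initial state in every interdependent game with a pure equilibrium.*

The form (7) includes $\min_iv_i$ and the Gini criterion $\bar v-\lambda\sum_{i<j}|v_i-v_j|$. For $n=2$ and $0<\lambda<1/2$, the latter is strictly increasing but is not additive on any box that meets the diagonal. Its linearity off the diagonal would force $f_1$ and $f_2$ to be affine, whereas its indifference curves have kinks. So the exceptional set in part (i) cannot be removed.

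**Proof of part (i).** We use the following theorem (Debreu, 1960; Wakker, 1989, theorem III.4.1). A continuous, strictly increasing function on an open box is additive if two conditions hold:

- The ranking of two points that share a coordinate does not depend on the value of that coordinate.
- If $n=2$, the indifferences $(b_1,a_2)\sim(a_1,b_2)$ and $(c_1,a_2)\sim(b_1,b_2)\sim(a_1,c_2)$ imply $(c_1,b_2)\sim(b_1,c_2)$.

Let $B_0$ be an open box with compact closure in $I^n$. Call a pair $(E,E')$ of open subboxes *linked* if $W$ takes some common value on them. Call it *$j$-consistent* if, whenever three of the four equations
$$W(p_r,q_t)=W(p'_r,q'_t),\qquad r,t\in\{1,2\}, \tag{8}$$
hold, so does the fourth. Here the points on the left lie in $E$, those on the right lie in $E'$, and $p$ denotes the $j$th coordinate.

Every linked pair contains a linked $j$-consistent pair. To see this, write $E\times E'$ as a box $X'\times Y'$ in the variables $(x,y)$. Let $X_0$ be the nonempty open set of points of $X'$ that lie on a curve from $Y'$. Lemmas 3 and 4 give a colored patch $P\times Y''$ with image in $X_0$, where $Y''\subseteq Y'$ may be taken to be a box. Restrict $p$ to $P$ and $y$ to $Y''$. The resulting pair is linked. It is $j$-consistent because curves that meet coincide.

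Starting from $(B_0,B_0)$, do this for $j=1,\dots,n$. We obtain a pair $(E,E')$ that is consistent for every $j$, with points $v\in E$ and $v'\in E'$ such that $W(v)=W(v')$. We claim that $(E_0,E_0)$ is consistent for every $j$ if $E_0\subseteq E$ is a sufficiently small box around $v$.

Suppose that points of $E_0$ satisfy (8) for $(r,t)\ne(2,2)$, with common values $w_{rt}$. These values are close to $W(v')$. Put $q_1''=v'_{-j}$. By continuity and strict monotonicity we can find $p_1'',p_2''$ near $v_j'$ with $W(p_r'',q_1'')=w_{r1}$, and then $q_2''$ near $q_1''$ with $W(p_1'',q_2'')=w_{12}$. All four new points lie in $E'$ if $E_0$ is small. Two applications of the consistency of $(E,E')$ give
$$W(p_2,q_2)=W(p_2'',q_2'')=W(p_2',q_2'),$$
which proves the claim.

Now take $p_r'=p_r$ and $q_1'=q_1$ in (8). We find that on $E_0$ the difference $W(p,q_2)-W(p,q_2')$ vanishes either for all $p$ or for none. By continuity its sign does not depend on $p$, which is the first condition above. The second is the case of (8) with
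$$(p_1,p_2,q_1,q_2)=(b_1,c_1,a_2,b_2),\qquad(p_1',p_2',q_1',q_2')=(a_1,b_1,b_2,c_2).$$
Hence $W$ is additive on $E_0$. $\square$

**Proof of part (ii).** The rule borrows benchmarks and contagious discontent from Young (2009). It also uses unanimous random approval, as in Pradelski and Young (2012) and Kiremitci, Donmez and Sayin (2026).

Write (7) as $W=W^+-W^-$. Adding $\sum_{c\in A}W^-(u(c))$, which does not depend on $a$, turns $W(u(a))$ into
$$W^+(u(a))+\sum_{c\ne a}W^-(u(c)).$$
This is a maximum of finitely many expressions of the form $\sum_i h_i(u_i)$. List these expressions for all $a$ as scores $h_k=\sum_ih_{ik}(u_i)$, $k=1,\dots,K$, and let $a^k$ be the profile to which score $k$ belongs. It suffices to select a highest score among those for which $a^k$ is an equilibrium.

Put $d_i=1+\max_kh_{ik}$. Let $\pi_{ik}=\varepsilon^{d_i-h_{ik}}$ if $a_i^k$ is a best reply to $a^k_{-i}$, and let $\pi_{ik}=0$ otherwise. Then $\pi_k=\prod_i\pi_{ik}$ is at most $\varepsilon^n$. It vanishes unless $a^k$ is an equilibrium, and among equilibria it is proportional to $\varepsilon^{-h_k}$.

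*Signals.* Each player keeps a benchmark action and a benchmark payoff. The benchmarks are *aligned* if the benchmark actions yield the benchmark payoffs. Fix an enumeration of $A$. A *sweep* lasts $|A|$ periods, and a *round* consists of $n-1$ sweeps.

During a round each player is active or passive. In each sweep, an active player plays her components of the enumerated profiles in order. A passive player plays her benchmark action, and becomes active at the end of the sweep if she has received any payoff other than her benchmark.

Suppose that all players begin a round together with aligned benchmarks. If all start passive, they remain so. If someone starts active, interdependence adds an active player in every sweep until all are active.

*The rule.* A *content* player follows a private clock through this cycle.

1. *Probe.* For one period she plays a uniformly random action with probability $\varepsilon$, and her benchmark action otherwise.
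2. *Call.* There is one round. Player 1 starts it active with probability $\varepsilon$, and the others start passive. A player who ends it passive simply plays her benchmark action during stages 3 and 4.
3. *Survey.* For one sweep she plays her components of the enumerated profiles and stores the payoffs.
4. *Vote.* There are $K$ rounds. She starts round $k$ passive with probability $\pi_{ik}$, computed from the stored payoffs. After the last round, if she ended some round passive, she takes the first such $k$ and adopts $a_i^k$ and the stored payoff at $a^k$ as her benchmarks.
5. *Rest.* She plays her benchmark action. If she receives a payoff other than her benchmark, she becomes discontent.

If stages 1 to 4 take $b$ periods, the rest is chosen to make the cycle last $n(b+1)+1$ periods. A *discontent* player acts uniformly at random. After each period, with probability $1/2$, she becomes content, adopts her latest action and payoff as benchmarks, and sets her clock to the start of the cycle. The rule is finite and completely uncoupled.

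*Synchronization.* Call a state *coordinated* if everyone is content, all clocks are at the start, and the benchmarks are aligned. A coordinated state leads to another one cycle later. We show that such a state can be reached from any state.

In a cycle, each content player is away from rest during at most $b+1$ of the pairs of consecutive periods. Hence, while no moods change, there are repeatedly two consecutive periods in which all content players rest.

Suppose that the discontent players form a nonempty proper set. With positive probability they remain discontent until such a pair of periods arrives or another player joins them. In the former case, interdependence gives them two joint actions that yield different payoffs to some resting player. If they play these in succession, another player becomes discontent. Thus everyone can become discontent. All can then become content in the same period, which produces a coordinated state.

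Suppose instead that everyone is content, and wait for a period in which all rest. Either someone has become discontent by the end of it, or the benchmarks are aligned. In the latter case, consider the players whose clocks next return to the start. If these are all the players, the state is coordinated. Otherwise their probes, with positive probability, change the payoff of a resting player and make her discontent.

Since the chain is finite, it reaches a coordinated state with probability one.

*Selection.* From then on, each cycle installs $a^k$ through score $k$ with probability
$$\varepsilon\,\pi_k\prod_{l<k}(1-\pi_l),$$
whatever the current benchmarks are. These probabilities are not all zero, so the long-run distribution of the last score installed is proportional to them. As $\varepsilon\to0$ it concentrates on the highest equilibrium scores. Finally, with probability at least $1-(n+1)\varepsilon$, the benchmark profile is played throughout a cycle. Hence the rule selects the target. $\square$

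## 8. Concluding remarks

We have shown that the sum in the Pradelski–Young criterion comes from uncoupledness and finite memory. A designer with a smooth welfare function need not search among finite uncoupled rules. If the function is additive, their rule selects the best equilibrium. If it is not, no such rule can guarantee the best equilibrium a fixed majority of the periods in almost all games.

These results concern exact maximization over a continuum of payoffs, with a state space that stays fixed as the noise vanishes. They do not rule out approximation. The continuous functions of the form (7) form a vector lattice containing the affine functions, so they approximate every continuous $W$ uniformly on a compact cube. By theorem 2(ii), any positive tolerance can therefore be met in interdependent games, with a number of states that depends on the tolerance.

For criteria with kinks our description is incomplete. Theorem 2 gives a necessary condition and a sufficient one, and we have not shown that they can be made to meet. In particular, we do not know whether every continuous, strictly increasing, learnable welfare function is ordinally equivalent, on each compact cube, to one of the form (7).
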